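\documentclass[reqno,11pt]{amsart}
\usepackage{a4wide,enumerate}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ez}{\epsilon}
\newcommand{\Hn}{\mathcal H^{n-1}}
\newcommand{\Def}{\mathcal D}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\title[A sharp chord-arc criterion for symmetric Wulff perimeters]{A sharp chord-arc criterion for almost minimizers of symmetric Wulff perimeters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $K\subset\R^n$ be a convex body with $K=-K$; no smoothness or uniform convexity is assumed. We prove that all $(\ez,r)$-minimizers of the Wulff perimeter $P_K$ are locally chord-arc if and only if no hourglass of $K$ minimizes $P_K$. Here an hourglass is the union of the tangent cones of $K$ at two opposite singular boundary points. For $n\ge3$, the same condition is equivalent to a local Poincar\'e inequality on the boundaries of all these sets. The condition holds whenever the unit sphere of the surface tension contains no segment of length $2/(n-1)$, in particular for every strictly convex norm. The number $2/(n-1)$ cannot be increased.

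As an application, under this condition the John domains given by the selection principle of Su and Zhang are eventually chord-arc domains, with uniform constants.
\end{abstract}

\maketitle

\section{Introduction}

Let $K\subset\R^n$, $n\ge2$, be a convex body, by which we mean a bounded open convex set containing the origin. Its surface tension is $\|\nu\|_*:=\sup_{x\in K}x\cdot\nu$. The \emph{Wulff perimeter} of a set $E$ of locally finite perimeter in a Borel set $U$ is
$$P_K(E;U):=\int_{U\cap\partial^*E}\|\nu_E\|_*\,d\Hn,$$
where $\partial^*E$ is the reduced boundary and $\nu_E$ is the outer unit normal. We omit $U$ when $U=\R^n$. We call $K$ \emph{symmetric} if $K=-K$, that is, if $\|\cdot\|_*$ is a norm.

\begin{defn}\label{def:min}
Let $\ez\ge0$ and $0<r\le\infty$. A set $E\subset\R^n$ of locally finite perimeter is an $(\ez,r)$-minimizer of $P_K$ if
$$P_K(E;U)\le P_K(F;U)+\ez|E\Delta F|$$
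whenever $U$ is a ball of radius less than $r$ and $E\Delta F\subset\subset U$. A $(0,\infty)$-minimizer is simply called a minimizer.
\end{defn}

We always identify such a set with its set of points of density one, which is open.

Almost minimizers are the sets produced by the selection principle of Cicalese and Leonardi \cite{CL2012}. For a general $K$ little is known about their regularity when $n\ge3$. Su and Zhang \cite{SZ2024} showed that a weak form of regularity is enough for the quantitative Wulff inequality of Figalli, Maggi and Pratelli \cite{FMP2010}: almost minimizers close to $K$ are John domains, and they support a trace inequality. They also pointed out the absence of a Lipschitz regularity theory for $n\ge 3$.

The John property comes from a theorem of David and Semmes \cite{DS1998}, which uses only that $P_K$ is comparable with the Euclidean perimeter. It allows a set to touch itself and to have arbitrarily narrow necks. On the other hand, Lipschitz regularity at every point is too much to ask of all minimizers, since Morgan \cite{M1991} found a singular minimizing cone in $\R^4$ for a smooth elliptic norm. Between these two properties lies the chord-arc property, which excludes self-contact and narrow necks at all small scales. In this paper we determine exactly which symmetric Wulff shapes enforce it.

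\subsection{Literature: between John and Lipschitz}

We write $\ell(\gamma)$ for the length of a curve $\gamma$ and $\gamma[x,w]$ for its subcurve from $x$ to $w$.

\begin{defn}\label{def:ca}
Let $J\ge1$ and $0<s\le\infty$. An open set $E$ is $(J,s)$-uniform if any $x,y\in E$ with $|x-y|<s$ are joined by a curve $\gamma\subset E$ such that
$$\ell(\gamma)\le J|x-y|\quad\text{and}\quad\min\{\ell(\gamma[x,w]),\ell(\gamma[w,y])\}\le J\dist(w,\partial E)\quad\text{for all }w\in\gamma.$$
It is $(J,s)$-chord-arc if both $E$ and $\R^n\setminus\overline E$ are $(J,s)$-uniform and, for all $x\in\partial E$ and $0<\rho<s$, each of the two sets contains a ball of radius $\rho/J$ inside $B_\rho(x)$, and
$$J^{-1}\rho^{n-1}\le\Hn(\partial E\cap B_\rho(x))\le J\rho^{n-1}.$$
\end{defn}

Quasiminimality does not imply this property: the set $\{x_1x_2>0\}$ is a quasiminimizer of the Euclidean perimeter. We refer to \cite{DS1998,KKLS2013,LT2024} for what quasiminimality does imply.

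For the Euclidean perimeter, Bombieri and Giusti \cite{BG1972} proved that entire minimizing boundaries are indecomposable, and deduced a Poincar\'e inequality on minimizing boundaries. Their argument uses tangent cones and hence the monotonicity formula, which is special to the area \cite{A1974}. For smooth elliptic surface tensions one still has $\ez$-regularity and the Hopf maximum principle; see \cite{Y2026} for a recent half-space theorem in that setting. These tools are not available for a general $K$.

Without ellipticity, the planar case is well understood. Ambrosio, Novaga and Paolini \cite{ANP2002} showed that the boundaries of almost minimizers are locally bi-Lipschitz curves, unless $K$ is a triangle or a quadrilateral. Taylor \cite{T1986} catalogued embedded minimizing cones for crystalline energies in $\R^3$. Figalli and Zhang \cite{FZ2022} proved that, if $K$ is a polytope, volume-constrained almost minimizers with small error are polytopes.

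\subsection{The chord-arc criterion}

For $z\in\partial K$, let
$$T_z:=\bigcup_{t>0}t(K-z)$$
be the open tangent cone of $K$ at $z$. The point $z$ is \emph{singular} if $T_z$ is not a half-space.

\begin{defn}
Let $K$ be symmetric. An hourglass of $K$ is a set $H_z:=T_z\cup(-T_z)$, where $z\in\partial K$ is singular.
\end{defn}

Each half of an hourglass is a minimizer of $P_K$, but the union may or may not be one. Our main result says that these explicit cones are the only obstruction.

\begin{thm}\label{main}
Let $K\subset\R^n$, $n\ge2$, be a symmetric convex body. The following are equivalent.
\begin{enumerate}[\rm(a)]
\item No hourglass of $K$ is a minimizer of $P_K$.
\item Every minimizer of $P_K$ is connected.
\item There is $J\ge1$ such that, for all $\ez$ and $r$, every $(\ez,r)$-minimizer of $P_K$ is $(J,s)$-chord-arc with $s=J^{-1}\min\{r,1/\ez\}$.
\end{enumerate}
They imply the next property, and are equivalent to it when $n\ge3$.
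\begin{enumerate}
\item[\rm(d)] There is $J\ge1$ such that, for all $\ez$ and $r$, every $(\ez,r)$-minimizer $E$ of $P_K$ satisfies
\begin{equation}\label{poincare}
\inf_{c\in\R}\int_{\partial E\cap B_\rho(x)}|u-c|\,d\Hn\le J\rho\int_{\partial E\cap B_{J\rho}(x)}|\nabla^Tu|\,d\Hn
\end{equation}
for all $x\in\partial E$, $0<\rho<J^{-1}\min\{r,1/\ez\}$ and Lipschitz $u\colon\R^n\to\R$. Here $\nabla^T$ is the tangential gradient.
\end{enumerate}
If {\rm(a)} holds, then {\rm(c)} and {\rm(d)} hold with a single constant $J$ for all convex bodies, symmetric or not, in a Hausdorff neighborhood of $K$. If {\rm(a)} fails, then some union of two translates of $K$, whose closures meet in exactly one point, is an $(n,\infty)$-minimizer.
\end{thm}

Condition (a) is vacuous when $\partial K$ is of class $C^1$, that is, when the norm $\|\cdot\|_*$ is strictly convex. More generally, it can be checked on the flat pieces of the unit sphere. Set
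$$\kappa(K):=\max\big\{\|\nu-\nu'\|_*:\ \text{the segment }[\nu,\nu']\text{ lies in }\{\|\cdot\|_*=1\}\big\}.$$

\begin{thm}\label{threshold}
If $K\subset\R^n$ is a symmetric convex body with
\begin{equation}\label{kappa}
\kappa(K)<\frac2{n-1},
\end{equation}
then {\rm(a)--(d)} hold. For every $t>2/(n-1)$ there is a symmetric convex body $K\subset\R^n$ with $\kappa(K)\le t$ for which {\rm(a)} fails.
\end{thm}

In the plane, \eqref{kappa} excludes exactly the parallelograms, in agreement with \cite{ANP2002}. In every dimension it admits many crystalline energies, for instance all symmetric polytopes close enough to a given symmetric $C^1$ body.

\begin{rem}
The constant $J$ is obtained by compactness and is not explicit, but it does not depend on any ellipticity bound. Fix $0<t<2/(n-1)$ and $\tau>0$. Consider the symmetric bodies with $B_1\subset K\subset B_n$ such that $\|\nu+\nu'\|_*\le2-\tau$ whenever $\|\nu\|_*=\|\nu'\|_*=1$ and $\|\nu-\nu'\|_*>t$. They form a compact family on which \eqref{kappa} holds. Hence one can take $J=J(n,t,\tau)$ for all of them.
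\end{rem}

The heart of the paper is the implication (a)$\Rightarrow$(b). Suppose that a minimizer splits into two pieces $A$ and $A'$. Removing from $A$ finitely many small translates of $A'$ changes $A$ only where the two pieces are close, and costs no more than a boundary term. Averaging over this near-contact zone, we find a limit configuration in which every such removal gives another minimizer. We then remove from $A$ all translates of $A'$ that stay away from a contact point. By the density estimates a set of positive density survives, and its reflection consists of translations mapping $A'$ into itself. This produces convex cones without any monotonicity formula.

Comparing a minimizer with its translates through unions and intersections is a familiar device; see \cite{CdL2001,SV2013}. The passage from (b) to (d) follows the compactness scheme of \cite{BG1972}. Our proof of (a)$\Rightarrow$(b) uses symmetry in an essential way, and for non-symmetric bodies we claim nothing beyond the perturbative statement in Theorem~\ref{main}.

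\subsection{Application: the selection principle}

Near the Wulff shape the conclusions become global.

\begin{cor}\label{selection}
Let $K$ be a symmetric convex body satisfying {\rm(a)}, and let $\ez\ge0$ and $r>0$. There are $\delta>0$ and $J\ge1$, depending only on $K$, $\ez$ and $r$, with the following property. Every $(\ez,r)$-minimizer $E$ of $P_K$ with
\begin{equation}\label{close}
(1-\delta)K\subset E\subset(1+\delta)K
\end{equation}
is $(J,\infty)$-uniform and $(J,1/J)$-chord-arc. Moreover, $\partial E$ is connected, and
\begin{equation}\label{global}
\inf_{c\in\R}\int_{\partial E}|u-c|\,d\Hn\le J\int_{\partial E}|\nabla^Tu|\,d\Hn\quad\text{for all Lipschitz }u.
\end{equation}
\end{cor}

The John domains selected in \cite[Proposition 1.6]{SZ2024} are almost minimizers with fixed parameters that converge to $K$. So the corollary applies to all but finitely many of them. They are then chord-arc domains in the usual sense. In particular, they are extension domains for all Sobolev spaces $W^{k,p}$ \cite{J1981}, and their harmonic measure is an $A_\infty$ weight with respect to surface measure \cite{DJ1990}. Remark~\ref{cube} shows that the corollary fails for the cube in $\R^3$.

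The paper is organized as follows. Section~\ref{sec:connected} proves (a)$\Rightarrow$(b), and Section~\ref{sec:quant} derives (c) and (d). Section~\ref{sec:hourglass} contains the converse implications and the proof of Theorem~\ref{threshold}. Corollary~\ref{selection} is proved in the Appendix.

\section{Connectedness of minimizers}\label{sec:connected}

\subsection{Preliminary}

We refer to \cite{M2012} for sets of finite perimeter. We write $B_\rho=B_\rho(0)$, and $U$ denotes a bounded open set. Unless stated otherwise, $C$ depends only on $n$ and $K$. In this subsection $K$ need not be symmetric.

Recall that
\begin{equation}\label{submod}
P_K(E\cap F;U)+P_K(E\cup F;U)\le P_K(E;U)+P_K(F;U).
\end{equation}
If $E$ is a minimizer and $F\setminus E\subset\subset U$, then $P_K(E;U)\le P_K(E\cup F;U)$. Therefore
\begin{equation}\label{truncate}
P_K(F\cap E;U)\le P_K(F;U).
\end{equation}
We also use the gluing inequality, which follows from \cite[Theorem 16.16]{M2012}. Given $F$ and $G$, for almost every $t$ with $\overline{B_t}\subset U$ we have
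\begin{equation}\label{glue}
P_K\big((F\cap B_t)\cup(G\setminus B_t);U\big)\le P_K(F;B_t)+P_K(G;U\setminus B_t)+C\Hn\big((F\Delta G)\cap\partial B_t\big).
\end{equation}

The following density estimates are standard; see \cite[Section 3]{ANP2002}, and \cite[Theorem 21.11]{M2012} for the Euclidean case.

\begin{lem}\label{density}
Suppose $B_{1/a}\subset K\subset B_a$. There is $c_0=c_0(n,a)\in(0,1)$ such that the following holds for every $(\ez,r)$-minimizer $E$ of $P_K$, with
$$r_0:=c_0\min\{r,1/\ez\}.$$
The set $E$ is open, $\Hn(\partial E\setminus\partial^*E)=0$, and for $0<\rho<r_0$,
\begin{gather}
|E\cap B_\rho(x)|\ge c_0\rho^n\ \text{ if }x\in\overline E,\qquad|B_\rho(x)\setminus E|\ge c_0\rho^n\ \text{ if }x\notin E,\label{vol}\\
c_0\rho^{n-1}\le\Hn(\partial E\cap B_\rho(x))\le c_0^{-1}\rho^{n-1}\ \text{ if }x\in\partial E.\label{ahlfors}
\end{gather}
\end{lem}

For minimizers these estimates hold at all scales. We measure the failure of minimality by the \emph{deficit}
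$$\Def_K(G;U):=P_K(G;U)-\inf\{P_K(F;U):F\Delta G\subset\subset U\}.$$
Competitors in disjoint open sets $U_1,\dots,U_N\subset U$ can be combined, so
\begin{equation}\label{superadd}
\sum_{l=1}^N\Def_K(G;U_l)\le\Def_K(G;U).
\end{equation}

\begin{lem}\label{compact}
Let $K_j\to K$ in the Hausdorff distance, and suppose that $\Def_{K_j}(G_j;B_R)\to0$ for every $R>0$. Then a subsequence of $G_j$ converges in $L^1_{\rm loc}$ to a minimizer $G$ of $P_K$, and $P_{K_j}(G_j;\cdot)\rightharpoonup P_K(G;\cdot)$ as Radon measures.

This applies in particular if $G_j$ is an $(\ez_j,r_j)$-minimizer of $P_{K_j}$, with $\ez_j\to0$ and $r_j\to\infty$. In that case each compact subset of $G$ is eventually contained in $G_j$, and each compact subset of $\R^n\setminus\overline G$ is eventually contained in $\R^n\setminus\overline{G_j}$.
\end{lem}

\begin{proof}
Comparing $G_j$ with $G_j\setminus B_R$ gives local perimeter bounds. So, along a subsequence, $\sum_j|(G_j\Delta G)\cap B_R|<\infty$ for some set $G$ and all $R$. Then $\Hn((G_j\Delta G)\cap\partial B_t)\to0$ for almost every $t$. If $F\Delta G\subset\subset B_R$, lower semicontinuity and \eqref{glue} give, for almost every $t>R$,
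$$P_K(G;B_t)\le\liminf_jP_{K_j}(G_j;B_t)\le\limsup_jP_{K_j}(G_j;B_t)\le P_K(F;B_t).$$
Thus $G$ is a minimizer. The choice $F=G$, together with lower semicontinuity on open sets, gives the convergence of the measures. The last assertion follows from \eqref{vol} and the convergence in $L^1_{\rm loc}$.
\end{proof}

\begin{lem}\label{cones}
Every cone $T_z$, $z\in\partial K$, is a minimizer. Conversely, if a closed convex cone $\Gamma\ne\R^n$ with nonempty interior is a minimizer, then $T_z\subset\Gamma$ for some $z\in\partial K$.
\end{lem}

\begin{proof}
We have $z\cdot\nu\le\|\nu\|_*$ for all $\nu$, with equality for the outer normals of $T_z$. The integral $\int_{U\cap\partial^*F}z\cdot\nu_F\,d\Hn$ does not change when $F$ is modified in a compact subset of $U$. This proves the first claim.

For the second, write $\Gamma=W\times\Gamma'$, where $W$ is a subspace and $\Gamma'\subset W^\perp$ contains no line. Let $m=\dim W^\perp\ge1$. Choose a unit vector $e\in W^\perp$ such that $Q:=\Gamma'\cap\{x\cdot e>-1\}$ is bounded. The boundary of $Q$ in $W^\perp$ consists of a lateral part $S\subset\partial\Gamma'$ and a base $S_0$. Compare $\Gamma$ with $\Gamma\setminus((W\cap B_R)\times Q)$, divide by $R^{n-m}$ and let $R\to\infty$. We obtain
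$$\int_S\|\nu_\Gamma\|_*\,d\mathcal H^{m-1}\le\|e\|_*\,\mathcal H^{m-1}(S_0).$$
Choose $z\in\partial K$ with $z\cdot e=\|e\|_*$. By the divergence theorem on $Q$, the right-hand side equals $\int_Sz\cdot\nu_\Gamma\,d\mathcal H^{m-1}$. Hence $z\cdot\nu_\Gamma=\|\nu_\Gamma\|_*$ almost everywhere on $S$, and so almost everywhere on $\partial\Gamma$. The corresponding supporting half-spaces of $\Gamma$ all contain $K-z$, and their intersection is $\Gamma$.
\end{proof}

\subsection{Split pairs}

For the rest of this section $K$ is symmetric, and we write $\Def=\Def_K$. Symmetry enters through two facts: if $E$ is a minimizer, then so are $\R^n\setminus E$ and $-E$.

\begin{defn}
A split pair consists of two disjoint sets $A,A'$ of positive measure and locally finite perimeter such that $A\cup A'$ is a minimizer and
\begin{equation}\label{additive}
P_K(A\cup A';\cdot)=P_K(A;\cdot)+P_K(A';\cdot).
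\end{equation}
\end{defn}

For disjoint sets, \eqref{additive} is equivalent to $\Hn(\partial^*A\cap\partial^*A')=0$. In particular, two complementary half-spaces do not form a split pair.

\begin{lem}\label{split}
\begin{enumerate}[\rm(i)]
\item A disconnected minimizer is the union of a split pair.
\item Both members of a split pair are minimizers.
\item Let $(A_j,A_j')$ be split pairs, and suppose that $\dist(0,A_j)$ and $\dist(0,A_j')$ are at most $d_j$, where $d_j\to d<\infty$. Then a subsequence converges in $L^1_{\rm loc}$ to a split pair, both members of which are within distance $d$ of the origin.
\item If $(A,A')$ is a split pair and $F\setminus(A\cup A')\subset\subset U$, then
\begin{equation}\label{cut}
P_K(F\cap A;U)+P_K(F\cap A';U)\le P_K(F;U).
\end{equation}
\item If $(A,A')$ is a split pair, and $G\subset A$ and $G'\subset A'$ are minimizers of positive measure, then $(G,G')$ is a split pair.
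\end{enumerate}
\end{lem}

\begin{proof}
(i) Let $A$ be a component of the minimizer $E$, and let $A'=E\setminus A$. Both sets are open and their boundaries lie in $\partial E$. By \eqref{ahlfors} they have locally finite perimeter. A point of $\partial^*A\cap\partial^*A'$ would be a point of $\partial E$ at which $E$ has density one, and \eqref{vol} forbids this.

(ii) If $F\Delta A\subset\subset U$, then
$$P_K(A;U)+P_K(A';U)\le P_K(F\cup A';U)\le P_K(F;U)+P_K(A';U).$$
The same argument applies to $A'$.

(iii) Apply Lemma~\ref{compact} to $A_j$, $A_j'$ and $A_j\cup A_j'$. Identity \eqref{additive} passes to the limit. The distance bounds and the positivity of the measures follow from \eqref{vol}.

(iv) By \eqref{truncate}, $P_K(F\cap(A\cup A');U)\le P_K(F;U)$. At a point of $\partial^*(F\cap A)\cap\partial^*(F\cap A')$, both $A$ and $A'$ have density $1/2$. By Federer's theorem and \eqref{additive}, such points form an $\Hn$-null set. So the perimeters of $F\cap A$ and $F\cap A'$ add up.

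(v) Let $F\Delta(G\cup G')\subset\subset U$. Then $F\cap A$ is a competitor for $G$, and $F\cap A'$ is a competitor for $G'$. Hence \eqref{cut} gives $P_K(G;U)+P_K(G';U)\le P_K(F;U)$. This proves the minimality of $G\cup G'$, and the choice $F=G\cup G'$ proves additivity.
\end{proof}

\subsection{Removing translates}

The next estimate bounds a deficit by a volume, with a factor $1/R$ to spare.

\begin{lem}\label{lens}
Let $A,E_1,\dots,E_m$ be minimizers, and let $G=A\cap E_1\cap\dots\cap E_m$. Then
$$\Def(G;B_R)\le\frac CR\,|(A\setminus G)\cap B_{2R}|\quad\text{for all }R>0.$$
\end{lem}

\begin{proof}
Suppose that $F\supset G$ and $F\setminus G\subset\subset U$. Intersect $F$ successively with $A,E_1,\dots,E_m$, and use \eqref{truncate} at each step. This gives
\begin{equation}\label{outward}
P_K(G;U)\le P_K(F;U).
\end{equation}
Set $h=R^{-1}|(A\setminus G)\cap B_{2R}|$. For a set of radii $t\in(R,2R)$ of positive measure we have $\Hn((A\setminus G)\cap\partial B_t)\le h$. For almost every such $t$, \eqref{outward} with $F=G\cup(A\cap B_t)$ and \eqref{glue} yield
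$$P_K(G;B_t)\le P_K(A;B_t)+Ch.$$
Now let $F\Delta G\subset\subset B_R$. Comparing $A$ with $(F\cap B_t)\cup(A\setminus B_t)$, we get
$$P_K(A;B_t)\le P_K(F;B_t)+Ch.$$
Adding the two inequalities gives $P_K(G;B_R)-P_K(F;B_R)\le2Ch$.
\end{proof}

Let $\Gamma$ be a closed convex cone, possibly equal to $\R^n$. We call a split pair $(A,A')$ a \emph{$\Gamma$-pair} if
$$0\in\overline A\cap\overline{A'},\qquad A\subset\Gamma,\qquad A'\subset-\Gamma.$$

\begin{prop}\label{exchange}
If a $\Gamma$-pair exists, then there is a $\Gamma$-pair $(A,A')$ such that
\begin{equation}\label{removal}
A\setminus(A'+V)\ \text{ and }\ A'\setminus(A+V)\ \text{ are minimizers for every finite set }V\subset\R^n.
\end{equation}
\end{prop}

\begin{proof}
Start from any $\Gamma$-pair $(A,A')$, and define the near-contact zones
$$Z_\rho:=\{x:\dist(x,A)\le\rho\ \text{ and }\ \dist(x,A')\le\rho\}.$$
Let $V_1,V_2,\dots$ list the finite subsets of $\mathbb Q^n$. Fix $j\ge1$. Choose $M\ge\max\{4,j\}$ with $V_1,\dots,V_j\subset B_M$, and set $L=j^2M^{2n}$.

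\medskip
\noindent{\bf Step 1: Choice of a scale.}
Let $v_k=|Z_{M^k}\cap B_{LM^k}|$ for $k\ge0$. We have $v_0>0$, because $B_1\subset Z_1$, and also $v_k\le|B_L|M^{nk}$. So there is $k$ with
\begin{equation}\label{doubling}
v_{k+1}\le2M^nv_k.
\end{equation}
The point is that the constant in \eqref{doubling} is much smaller than $L$.

Put $\rho=M^k$, and let $G$ be one of the $2j$ sets
\begin{equation}\label{list}
A\setminus(A'+\rho V_i),\qquad A'\setminus(A+\rho V_i),\qquad 1\le i\le j.
\end{equation}
The part removed from $A$ or $A'$ to obtain $G$ lies in $Z_{M\rho}$. Since complements of translates of $A$ and $A'$ are minimizers, Lemma~\ref{lens} applies. Together with \eqref{doubling}, it gives
\begin{equation}\label{total}
\Def(G;B_{2L\rho})\le\frac C{L\rho}|Z_{M\rho}\cap B_{4L\rho}|\le\frac{C}{L\rho}v_{k+1}\le\frac{CM^n}{L\rho}v_k.
\end{equation}

\medskip
\noindent{\bf Step 2: Choice of a point.}
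Let $y_1,\dots,y_N$ be a maximal $2M\rho$-separated subset of $Z_\rho\cap B_{L\rho}$. Then $v_k\le CN(M\rho)^n$, and the balls $B_{M\rho}(y_l)$ are disjoint subsets of $B_{2L\rho}$. Summing over the sets in \eqref{list}, we get from \eqref{superadd} and \eqref{total} that
$$\sum_{l=1}^N\sum_G\Def(G;B_{M\rho}(y_l))\le\frac{CjM^{2n}}L\,N\rho^{n-1}=\frac Cj\,N\rho^{n-1}.$$
So for one of these points, say $y$, the inner sum is at most $C\rho^{n-1}/j$. Set
$$A_j=\frac{A-y}\rho,\qquad A_j'=\frac{A'-y}\rho.$$
This is a split pair whose members are within distance $1$ of the origin, and
\begin{equation}\label{small}
\Def(A_j\setminus(A_j'+V_i);B_j)+\Def(A_j'\setminus(A_j+V_i);B_j)\le\frac Cj\quad\text{for }1\le i\le j.
\end{equation}
Since $y$ is within distance $\rho$ of $A'\subset-\Gamma$, we have $-y\in\Gamma+\overline{B_\rho}$. As $\Gamma+\Gamma=\Gamma$, it follows that $A_j\subset\Gamma+\overline{B_1}$. In the same way, $A_j'\subset-\Gamma+\overline{B_1}$.

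\medskip
\noindent{\bf Step 3: Two limits.}
Let $j\to\infty$. By Lemma~\ref{split}(iii), a subsequence of $(A_j,A_j')$ converges to a split pair $(A_\infty,A_\infty')$, with $A_\infty\subset\Gamma+\overline{B_1}$ and $A_\infty'\subset-\Gamma+\overline{B_1}$. By \eqref{small} and Lemma~\ref{compact}, this pair satisfies \eqref{removal} for all finite $V\subset\mathbb Q^n$. Translations are continuous in $L^1_{\rm loc}$, so it satisfies \eqref{removal} for all finite $V\subset\R^n$.

Property \eqref{removal} is preserved by dilations and by $L^1_{\rm loc}$ limits. Hence a subsequential limit of $(A_\infty/R,A_\infty'/R)$, as $R\to\infty$, is the required $\Gamma$-pair.
\end{proof}

\subsection{Extracting an hourglass}

\begin{proof}[Proof of {\rm(a)$\Rightarrow$(b)} in Theorem~\ref{main}]
Suppose that a disconnected minimizer exists. We construct a minimizing hourglass.

\medskip
\noindent{\bf Step 1: A smallest cone.}
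By Lemma~\ref{split}(i) there is a split pair. Blowing it down and using Lemma~\ref{split}(iii), we obtain an $\R^n$-pair. Among all closed convex cones $\Gamma$ for which a $\Gamma$-pair exists, choose one that minimizes $|\Gamma\cap B_1|$. The minimum is attained, by the Blaschke selection theorem and Lemma~\ref{split}(iii). Since $\Gamma$ has nonempty interior, every proper closed convex subcone has smaller volume in $B_1$. Therefore
\begin{equation}\label{smallest}
\text{there is no $\Gamma_0$-pair for a closed convex cone }\Gamma_0\subsetneq\Gamma.
\end{equation}
Let $(A,A')$ be the $\Gamma$-pair given by Proposition~\ref{exchange}.

\medskip
\noindent{\bf Step 2: A minimizer made of translations.}
Let $\{w_1,w_2,\dots\}$ be a dense subset of the open set
$$V:=\{w:0\notin\overline{A'}+w\},$$
and put $G_m=A\setminus(A'+\{w_1,\dots,w_m\})$. Each $G_m$ is a minimizer by \eqref{removal}. It coincides with $A$ near the origin, so \eqref{vol} gives $|G_m\cap B_\rho|\ge c_0\rho^n$ for all $\rho>0$. Since $A'$ is open, the sets $G_m$ decrease to
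$$G:=A\setminus(A'+V).$$
Thus $G$ is a minimizer, and
\begin{equation}\label{survive}
|G\cap B_\rho|\ge c_0\rho^n\quad\text{for all }\rho>0.
\end{equation}

Consider the closed additive semigroup
$$S:=\{w:\overline{A'}+w\subset\overline{A'}\}.$$
It is contained in $\overline{A'}$, because $0\in\overline{A'}$. If $x\in G$ and $x'\in A'$, then $x-x'\notin V$, which means that $x'-x\in\overline{A'}$. Consequently
\begin{equation}\label{semigroup}
-G\subset S\subset\overline{A'}.
\end{equation}
The set $-G$ is a minimizer, and $|\partial A'|=0$. So $(G,-G)$ is a split pair by Lemma~\ref{split}(v).

\medskip
\noindent{\bf Step 3: The two sets are convex cones.}
By \eqref{survive} and Lemma~\ref{split}(iii), there is a sequence $\rho_k\to0$ such that $(G/\rho_k,-G/\rho_k)$ converges to a split pair $(G_0,-G_0)$ with $0\in\overline{G_0}$. Let
$$S_0:=\{w:tw\in S\text{ for all }t\ge0\}.$$
This is a closed convex cone. We claim that $-G_0\subset S_0$.

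Indeed, by \eqref{semigroup}, every $w\in-G_0$ is a limit of points $s_k/\rho_k$ with $s_k\in S$. For $t\ge0$, the points $\lfloor t/\rho_k\rfloor s_k$ belong to $S$ and converge to $tw$. This proves the claim.

So $(G_0,-G_0)$ is a $(-S_0)$-pair, while
$$S_0\subset\overline{A'}\subset-\Gamma.$$
By \eqref{smallest}, both inclusions are equalities. Hence $\overline{A'}=-\Gamma$. The same argument, applied to the $\Gamma$-pair $(-A',-A)$, gives $\overline A=\Gamma$.

\medskip
\noindent{\bf Step 4: Conclusion.}
The cone $\Gamma$ is a minimizer, and $\Gamma\ne\R^n$ because $A$ and $A'$ are disjoint. By Lemma~\ref{cones}, there is $z\in\partial K$ with $T_z\subset\Gamma$, and both $T_z$ and $-T_z$ are minimizers. By Lemma~\ref{split}(v), $(T_z,-T_z)$ is a split pair. In particular $T_z$ is not a half-space, so $H_z$ is a minimizing hourglass.
\end{proof}

\section{From connectedness to quantitative estimates}\label{sec:quant}

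In this section $K$ is symmetric and satisfies (b). Then both $E$ and $\R^n\setminus\overline E$ are connected for every minimizer $E$ of $P_K$. We prove (c) and (d) for all convex bodies $K'$ near $K$.

Fix $c_0$ so that Lemma~\ref{density} holds for all bodies in a Hausdorff neighborhood of $K$. We say that $(E,\rho)$ is \emph{$L$-admissible} if $E$ is an $(\ez,r)$-minimizer of $P_{K'}$ for some $K'$ in this neighborhood, where $K'$ is within Hausdorff distance $1/L$ of $K$, and $0<\rho<r_0/L$. In that case $(\R^n\setminus\overline E,\rho)$ is also $L$-admissible, with the body $-K'$. If $(E_j,\rho_j)$ is $j$-admissible and $x_j\in\R^n$, then Lemma~\ref{compact} applies to the sets $(E_j-x_j)/\rho_j$.

\subsection{The chord-arc property}

Write $d(x)=\dist(x,\partial E)$.

\begin{lem}\label{chain}
For every $\eta>0$ there is $L\ge1$ with the following property. Let $(E,\rho)$ be $L$-admissible, and let $x,y\in E$ satisfy $|x-y|\le3\rho$ and $d(x),d(y)\ge\eta\rho$. Then $x$ and $y$ are joined in $E$ by a curve of length at most $L\rho$ on which $d\ge\rho/L$.
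\end{lem}

\begin{proof}
Otherwise there is a counterexample $E_j,\rho_j,x_j,y_j$ for each $L=j$. We may assume that $\rho_j=1$ and $x_j=0$. Along a subsequence, $y_j\to y$ and $E_j$ converges to a minimizer $E$ of $P_K$ containing $B_\eta$ and $B_\eta(y)$. Since $E$ is open and connected, a polygonal path joins $0$ to $y$ in $E$. By Lemma~\ref{compact}, a fixed neighborhood of this path lies in $E_j$ for large $j$. Adding the segment $[y,y_j]$ gives a contradiction.
\end{proof}

\begin{proof}[Proof of {\rm(b)$\Rightarrow$(c)}]
Let $x\in\overline E$ and $0<\rho<r_0$. By \eqref{ahlfors} and a covering argument,
$$|\{d<\eta\rho\}\cap B_{\rho/2}(x)|\le C\eta\rho^n\quad\text{for }0<\eta<1/4.$$
Comparing this with \eqref{vol}, we can fix $\eta=\eta(n,c_0)$ so that there is a point
$$x_\rho\in E\cap B_\rho(x)\quad\text{with}\quad d(x_\rho)\ge\eta\rho.$$
We take $x_\rho=x$ whenever $d(x)\ge\eta\rho$. The points $x_{\rho/2}$ provide the interior balls required in Definition~\ref{def:ca}.

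Let $L$ be given by Lemma~\ref{chain}, and let $x\in E$ and $\rho<r_0/L$. For $k\ge1$, join $x_{2^{-k}\rho}$ to $x_{2^{1-k}\rho}$ by using Lemma~\ref{chain} at scale $2^{-k}\rho$. Since $x_{2^{-k}\rho}=x$ for large $k$, finitely many of these curves form a curve $\gamma_x$ from $x$ to $x_\rho$. Summing their lengths, we find
\begin{equation}\label{carrot}
\ell(\gamma_x)\le L\rho,\qquad\ell(\gamma_x[x,w])\le2L^2d(w)\quad\text{for }w\in\gamma_x.
\end{equation}

Now let $x,y\in E$ with $0<\rho:=|x-y|<r_0/L$. Join $x_\rho$ to $y_\rho$ by Lemma~\ref{chain}, and add $\gamma_x$ and $\gamma_y$. The resulting curve shows that $E$ is $(3L^2,r_0/L)$-uniform. The same argument applies to $\R^n\setminus\overline E$. Together with \eqref{ahlfors}, this proves (c) for all $K'$ near $K$.
\end{proof}

\subsection{The Poincar\'e inequality on the boundary}

We use the compactness and slicing theorems for integer rectifiable currents \cite[Sections 27 and 28]{S1983}. Write $\sigma$ for the restriction of $\Hn$ to $\partial E$. For a Borel set $W$, let $\Sigma_W$ be the restriction to $W$ of the current $\partial[E]$, and let $\|\partial\Sigma_W\|(U)\in[0,\infty]$ be the mass of its boundary in $U$.

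\begin{lem}\label{bisect}
For every $\eta>0$ there is $L\ge1$ with the following property. If $(E,\rho)$ is $L$-admissible, $x\in\partial E$, and
$$\min\{\sigma(B_\rho(x)\cap W),\ \sigma(B_\rho(x)\setminus W)\}\ge\eta\rho^{n-1},$$
then $\|\partial\Sigma_W\|(B_{L\rho}(x))\ge\rho^{n-2}/L$.
\end{lem}

\begin{proof}
Otherwise there are counterexamples $E_j,K_j,W_j$ for $L=j$, with $x=0$ and $\rho=1$. Along a subsequence, $E_j$ converges to a minimizer $E$ of $P_K$. The corresponding currents $\Sigma_{W_j}$ have locally bounded mass, and the masses of their boundaries tend to zero locally. By the Federer--Fleming theorem, we may assume that they converge to an integer rectifiable cycle $\Sigma$. By Lemma~\ref{compact}, $\Sigma$ is supported in $\partial E$.

Since $\Sigma$ has codimension one, it is the boundary of the $n$-current given by an integer-valued function $g\in BV_{\rm loc}(\R^n)$. This function is constant on each of the connected open sets $E$ and $\R^n\setminus\overline E$. Hence $\Sigma=k\,\partial[E]$ for some integer $k$.

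Let $\mu$ and $\mu'$ be subsequential limits of the restrictions of $P_{K_j}(E_j;\cdot)$ to $W_j$ and to its complement. Neither of them vanishes, by the assumption on $W_j$. Lemma~\ref{compact} and lower semicontinuity give
$$\mu+\mu'=P_K(E;\cdot),\qquad\mu\ge|k|\,P_K(E;\cdot),\qquad\mu'\ge|1-k|\,P_K(E;\cdot).$$
One of $|k|$ and $|1-k|$ is at least $1$. So $\mu'=0$ or $\mu=0$, a contradiction.
\end{proof}

\begin{proof}[Proof of {\rm(b)$\Rightarrow$(d)}]
Take $\eta=2^{-n}c_0$ in Lemma~\ref{bisect}. Let $(E,\rho)$ be $10L$-admissible, and let $B=B_\rho(x)$ with $x\in\partial E$. We claim that
\begin{equation}\label{relative}
\sigma(B\cap W)\le C\rho\,\|\partial\Sigma_W\|(B_{3L\rho}(x))\quad\text{whenever }\sigma(B\cap W)\le\tfrac12\sigma(B).
\end{equation}

Let $y\in B\cap W\cap\partial E$ be a point at which $W$ has density one with respect to $\sigma$. By \eqref{ahlfors}, the inequality
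$$\sigma(B_t(y)\setminus W)\ge\eta t^{n-1}$$
holds for $t=2\rho$ and fails for all small $t$. Let $t_y$ be the smallest radius of the form $2^{1-k}\rho$, $k\ge0$, for which it holds. Then
$$\sigma(B_{t_y}(y)\cap W)\ge(c_0-\eta)(t_y/2)^{n-1}\ge\eta t_y^{n-1},$$
so Lemma~\ref{bisect} applies to $B_{t_y}(y)$.

Choose disjoint balls $B_{Lt_i}(y_i)$, with $t_i=t_{y_i}$, whose fivefold enlargements cover $\sigma$-almost all of $B\cap W$. Then
$$\sigma(B\cap W)\le C\sum_it_i^{n-1}\le C\rho\sum_i\|\partial\Sigma_W\|(B_{Lt_i}(y_i)),$$
which proves \eqref{relative}.

Let $c$ be a median of $u$ on $B$ with respect to $\sigma$. Apply \eqref{relative} to $W=\{u>t\}$ for $t>c$, and to $W=\{u<t\}$ for $t<c$. For almost every $t$, $\partial\Sigma_W$ is the slice of $\partial[E]$ by $u$ at level $t$, up to sign. Integrating in $t$ and using the coarea formula, we obtain \eqref{poincare} for all $K'$ near $K$.
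\end{proof}

\section{Hourglasses}\label{sec:hourglass}

In this section $K$ is symmetric. For $z\in\partial K$, set
$$N_z:=\{\nu:z\cdot\nu=\|\nu\|_*=1\}.$$
Then $T_z=\{x:x\cdot\nu<0\text{ for all }\nu\in N_z\}$. Each $N_z$ is a compact convex subset of the unit sphere of $\|\cdot\|_*$, and each segment in that sphere lies in some $N_z$. So $\kappa(K)$ is the largest $\|\cdot\|_*$-diameter of the sets $N_z$.

\begin{proof}[End of the proof of Theorem~\ref{main}]
Suppose that an hourglass $H_z$ is a minimizer. It is disconnected, so (b) fails. Since $z$ is singular, $\overline{T_z}\cap(-\overline{T_z})$ is a subspace of dimension at most $n-2$. Thus $(T_z,-T_z)$ is a split pair.

Let $p$ be an extreme point of the face $\{x\in\overline K:x\cdot\nu=1\text{ for all }\nu\in N_z\}$. Then $p$ is an extreme point of $\overline K$, and
$$K-p\subset T_z,\qquad K+p\subset-T_z.$$
If $x$ belongs to the closures of both translates, then $p\pm x\in\overline K$, and so $x=0$. Put
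$$E:=(K-p)\cup(K+p).$$

For every bounded set $G$, the Wulff inequality gives
$$P_K(G)\ge n|K|^{\frac1n}|G|^{\frac{n-1}n}\ge n\min\{|G|,|K|\}\ge P_K(K)-n\big||G|-|K|\big|.$$
Combining this with \eqref{cut}, we find for every bounded set $F$ that
$$P_K(F)\ge P_K(F\cap T_z)+P_K(F\cap(-T_z))\ge P_K(E)-n|E\Delta F|.$$
So $E$ is an $(n,\infty)$-minimizer. Its two components touch, and hence (c) fails.

Finally, let $n\ge3$. For $t>0$, define
$$u_t(x)=\pm\min\{1,(|x|/t-1)_+\}\quad\text{on }\partial(K\pm p).$$
This function is Lipschitz on $\partial E$, so it extends to a Lipschitz function on $\R^n$. As $t\to0$, it converges almost everywhere to $\pm1$ on the two pieces, while $\int_{\partial E}|\nabla^Tu_t|\,d\Hn\le Ct^{n-2}\to0$. So \eqref{poincare} fails in every ball centered at the origin.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{threshold}]
We write $x=(x',x_n)\in\R^{n-1}\times\R$.

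\medskip
\noindent{\bf Step 1: Opening a neck.}
Assume \eqref{kappa}, and let $z\in\partial K$ be singular. Applying an invertible linear map to $K$ and to all competitors multiplies the Wulff perimeter by a constant, and does not change $\kappa(K)$. So we may assume that $z=e_n$. Then every $\nu\in N_z$ has $\nu_n=1$.

The cone $T_z$ lies below a Lipschitz graph over $\R^{n-1}$, and $-T_z$ lies above one. The vertical gap between the two graphs is
$$g(x')=\max_{\nu,\tilde\nu\in N_z}(\nu-\tilde\nu)\cdot(x',t),$$
where $t\in\R$ is arbitrary. Let $Q\subset\R^{n-1}$ be the orthogonal projection of $K$. For $x'\in\overline Q$ we can choose $t$ with $(x',t)\in\overline K$. Hence $g\le\kappa(K)$ on $\overline Q$.

Compare $H_z$ with $H_z\cup(Q\times\R)$, which differs from it in a bounded set. This removes the two graphs over $Q$. Their normals satisfy $\|\nu\|_*=|\nu_n|$, so together they have energy $2\Hn(Q)$. The new lateral surface has energy
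$$\int_{\partial Q}g\,\|(\nu_Q,0)\|_*\,d\mathcal H^{n-2}\le\kappa(K)\int_{\partial Q}x'\cdot\nu_Q\,d\mathcal H^{n-2}=(n-1)\kappa(K)\,\Hn(Q).$$
By \eqref{kappa} this is less than $2\Hn(Q)$, so $H_z$ is not a minimizer. Thus (a) holds, and Theorem~\ref{main} gives (b)--(d).

\medskip
\noindent{\bf Step 2: Sharpness.}
Let $D=\{|x'|+|x_n|<1\}$. Let $K$ be any symmetric convex body with
\begin{equation}\label{sandwich}
D\cap\Big\{|x'|<\frac1{n-1}\Big\}\subset K\subset D.
\end{equation}
Then $H:=\{|x_n|>|x'|\}$ is the hourglass of $K$ at $e_n$. Define
$$\xi(x)=\begin{cases}e_n&\text{if }x_n<-|x'|,\\[1mm] \dfrac{(x',-(n-2)x_n)}{(n-1)|x'|}&\text{if }|x_n|<|x'|,\\[3mm] -e_n&\text{if }x_n>|x'|.\end{cases}$$
By \eqref{sandwich}, $\xi$ takes values in $\overline K$. It is divergence free in each of the three regions. On $\partial H\setminus\{0\}$ the outer normal is a positive multiple of $\nu=(x'/|x'|,-\operatorname{sgn}x_n)$, and both one-sided limits of $\xi\cdot\nu$ equal $1=\|\nu\|_*$. Hence $\operatorname{div}\xi=0$ in $\R^n$ in the sense of distributions.

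Let $\xi_h$ be standard mollifications of $\xi$. If $F\Delta H\subset\subset U$, then
$$P_K(F;U)\ge\int_{U\cap\partial^*F}\xi_h\cdot\nu_F\,d\Hn=\int_{U\cap\partial^*H}\xi_h\cdot\nu_H\,d\Hn.$$
The last integral tends to $P_K(H;U)$ by dominated convergence. So $H$ is a minimizer, and (a) fails.

It remains to arrange that $\kappa(K)\le t$. For $n=2$ take $K=D$, for which $\kappa(K)=2$. For $n\ge3$, choose $\lambda$ with $1/(n-1)<\lambda<\min\{1,t/2\}$. Start from the body of revolution $D\cap\{|x'|<\lambda\}$, and round off its two rims symmetrically inside the region $\{|x'|>1/(n-1)\}$. We obtain a body $K\subset\{|x'|<\lambda\}$ that satisfies \eqref{sandwich} and whose only singular points are $\pm e_n$. Since $N_{e_n}=\{(q,1):|q|\le1\}$, we have $\kappa(K)\le2\lambda\le t$.
\end{proof}

\begin{rem}\label{cube}
Closeness to the Wulff shape cannot replace (a). Let $K=(-1,1)^3$, and for $\delta>0$ let
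$$E_\delta:=K\cup\big\{x\in(-1,1)^2\times[1,1+\delta):x_1x_2>0\big\}.$$
The perimeter $P_K$ is the sum, over the three coordinate directions, of the integrals of the perimeters of the one-dimensional slices. Almost every nonempty slice of $E_\delta$ is an interval. Its length is at least $1$ in the first two directions, and at least $2$ in the third. A bounded interval $I$ satisfies $P(I)\le P(F)+2|I\Delta F|/|I|$ for every bounded $F\subset\R$, where $P$ is the usual perimeter.

Therefore $E_\delta$ is a $(5,\infty)$-minimizer, and it satisfies \eqref{close}. But for small $t>0$, every curve in $E_\delta$ from $(t,t,1+\delta/2)$ to $(-t,-t,1+\delta/2)$ has length at least $\delta$. So $E_\delta$ is not $(J,s)$-uniform for any $J$ and $s$. In particular, it is not a Lipschitz domain.
\end{rem}

\appendix

\section{Almost minimizers close to the Wulff shape}

\begin{proof}[Proof of Corollary~\ref{selection}]
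Here $C$ may also depend on $\ez$ and $r$. By Theorem~\ref{main}, we can fix $s\in(0,1)$ so that $E$ is $(C,s)$-chord-arc, and so that \eqref{poincare} and \eqref{carrot} hold for $\rho\le s$. The construction in \eqref{carrot} is available both for $E$ and for $\R^n\setminus\overline E$. Let $\eta$ be the constant from the proof of (b)$\Rightarrow$(c), and choose $\delta\in(0,1)$ with $2\delta K\subset B_{\eta s/2}$.

\medskip
\noindent{\bf Step 1: $E$ is uniform.}
Let $x\in E$. By \eqref{close},
$$B_{\eta s}(x_s)\subset(1+\delta)K\subset(1-\delta)K+B_{\eta s/2}.$$
Comparing support functions, we get $B_{\eta s/2}(x_s)\subset(1-\delta)K$. By convexity, for any $x,y\in E$ the segment $[x_s,y_s]$ lies in $E$, at distance at least $\eta s/2$ from $\partial E$. Its length is at most $\diam K$.

If $|x-y|\ge s$, the curve formed by $\gamma_x$, this segment and $\gamma_y$ satisfies the requirements of Definition~\ref{def:ca} with a constant $C$. Pairs with $|x-y|<s$ are already covered. So $E$ is $(C,\infty)$-uniform.

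\medskip
\noindent{\bf Step 2: $\partial E$ is connected.}
Every point of $\R^n\setminus\overline E$ can be joined within that set to a point $w$ with $\dist(w,E)\ge\eta s$. By \eqref{close} and the choice of $\delta$, such a point lies in $\R^n\setminus(1+\delta)\overline K$, which is a connected subset of $\R^n\setminus\overline E$. So $\R^n\setminus\overline E$ is connected.

The closures of $E$ and $\R^n\setminus\overline E$ are connected, cover $\R^n$, and intersect in $\partial E$. Since $\R^n$ is unicoherent, $\partial E$ is connected.

\medskip
\noindent{\bf Step 3: The global inequality.}
Cover $\partial E$ by at most $C$ balls $B_{s/2}(y_i)$ with $y_i\in\partial E$. Write $I=\int_{\partial E}|\nabla^Tu|\,d\Hn$. By \eqref{poincare}, there are constants $c_i$ with
$$\int_{\partial E\cap B_s(y_i)}|u-c_i|\,d\Hn\le CI.$$
If $B_{s/2}(y_i)$ and $B_{s/2}(y_k)$ share a point $y\in\partial E$, then $B_{s/2}(y)\subset B_s(y_i)\cap B_s(y_k)$. In that case \eqref{ahlfors} gives $|c_i-c_k|\le CI$. By Step 2, any two balls of the cover are linked by a chain of such pairs. Hence $|c_i-c_1|\le CI$ for all $i$, and summing over the cover proves \eqref{global}.
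\end{proof}

\end{document}
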